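\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\eff}{\mathrm{eff}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\oD}{\overline{D}}

\begin{document}
\title{How Much Can Observation-Adjusted Control Limits Gain?\\ Sharp Asymptotic Bounds for Tests\\ with One Monotone Statistic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For independent observations with a known in-control distribution, we study all one-sided sequential tests that update one real statistic by a time-homogeneous, order-preserving recursion and adjust the control limit by the last $d$ observations. The in-control average run length (ARL) is at least $\gamma\to\infty$, $d/\log\gamma\to a$, and the delay is maximized over the change-point. Among the tests that are first-order optimal at a reference distribution, we find exactly the smallest first-order delay at any other distribution, assuming only that the two Kullback-Leibler numbers $I_1$ and $I_v$ are positive and finite. Optimality at both is possible if and only if $a\max\{I_1,I_v\}\geq1$. For normal observations and $aI_1<1$ we also find, with the sharp exponent, the trade-off between the reference shift and a small mean shift $v$. The best efficiency attainable at both is $v(\log(1/v))^{1/2+o(1)}$ as $v\to0$, which exceeds that of every CUSUM test by an unbounded factor. Finally, if the recursion may depend on time, then one order-preserving statistic with a constant limit is first-order optimal at all post-change distributions on a Euclidean space with positive, finite Kullback-Leibler number.
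\end{abstract}

\emph{Keywords}: Change detection, CUSUM-OAL test, monotone recursion, asymptotic efficiency.

\section{INTRODUCTION}

Many control charts carry the past in a single number. The best known is the CUSUM test of Page (1954),
\begin{equation}
T_C(c)=\min\{n\geq1:\,W_n\geq c\},\qquad W_n=(W_{n-1}+Z_n)^+,\quad W_0=0,
\end{equation}
where $Z_n=\log[p_{v_1}(X_n)/p_{v_0}(X_n)]$, $p_{v_0}$ is the in-control density and $p_{v_1}$ is a reference post-change density. It is optimal when the change really is to $p_{v_1}$ (Lorden 1971, Moustakides 1986). It is slow when the change is to a density $p_v$ under which $Z_n$ has nonpositive mean, as happens for small mean shifts.

There are two traditions of designing tests for a change of unknown size. The first keeps one statistic and modifies its update or its alarm rule, see, for example, the Shewhart-CUSUM chart of Lucas (1982) and the adaptive EWMA chart of Capizzi and Masarotto (2003). The second keeps several statistics or estimates the post-change parameter, see Lorden (1971), Lai (1998), Sparks (2000), Han \emph{et al}. (2007), Lorden and Pollak (2008) and Xie \emph{et al}. (2023). First-order optimality over large families is known in the second tradition; Ramdas (2026) gives very general conditions for it. In the first, efficiencies have been computed for particular recursions, such as the EWMA (Srivastava and Wu 1993, Han and Tsung 2004) and the CUSUM with a general increment (Cooper and Meyn 2024). We know of no published bound for arbitrary order-preserving recursions beyond Lorden's bound, which holds for all tests.

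Tang and Han (2023) proposed to keep the statistic in (1) and let the data move the limit. The sliding-window form of their CUSUM test with observation-adjusted control limits (CUSUM-OAL) is
\begin{equation}\label{oal}
T_C(cg)=\min\Big\{n\geq1:\,\max_{1\leq k\leq n}\sum_{i=n-k+1}^nZ_i\geq cg(\hat Z_n)\Big\},
\end{equation}
where $g$ is decreasing and $\hat Z_n$ is the average of the last $\min\{n,d\}$ of the $Z_i$, with $d$ proportional to $c$. Their simulations show large gains when the change occurs at the start, and delays that are larger for later change-points. This raises a basic question. If every change-point counts, how much sensitivity can an adjusted limit buy without spoiling the test at $v_1$? One may also ask whether a better statistic would buy more.

We answer both questions for all order-preserving recursions and all ways of adjusting the limit by a sliding window. Let the in-control ARL be at least $\gamma$ and let $d/\log\gamma\to a$. Write $I_v$ for the Kullback-Leibler number of $p_v$ relative to $p_{v_0}$, assumed positive and finite. Among such tests that are first-order optimal at $v_1$, the smallest possible delay at $v$ is asymptotically
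\[
\Big(\frac{\alpha}{I_v}+\frac{1-\alpha}{(\EE_vZ_1)^+}\Big)\log\gamma,\qquad \alpha=\min\big\{1,\,a\max(I_{v_1},I_v)\big\}.
\]
Thus a fraction $\alpha$ of the evidence can be collected at the optimal rate. The rest can be collected no faster than by the mismatched CUSUM test, whichever statistic is used.

Section 2 defines the class of tests and states this result. Section 3 drops the requirement of optimality at $v_1$ and gives the trade-off between two normal mean shifts. Section 4 shows that both obstructions disappear when the recursion may depend on time. Section 5 concludes, and the Appendix contains the proofs.

\section{MONOTONE TESTS AND THE EXACT GAIN FROM AN ADJUSTED CONTROL LIMIT}

Let $X_1,X_2,\ldots$ be independent observations in a Euclidean space, with distribution $P_{v_0}$ before an unknown change-point $\tau\geq1$ and $P_v$ from $\tau$ on. The index $v$ is only a label; no parametric model is assumed. We write $\EE_{\tau,v}$ for the expectation, $\PP_v,\EE_v$ when $\tau=1$, and $\PP_0,\EE_0$ when there is no change. Let $Z_i^v=\log(dP_v/dP_{v_0})(X_i)$. Every post-change distribution in this paper is assumed to satisfy
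\[
0<I_v:=I(P_v|P_{v_0})=\EE_vZ_1^v<\infty .
\]
For the reference distribution put $I_1=I_{v_1}$ and $Z_i=Z_i^{v_1}$, and let
\[
\mu_v=\EE_vZ_1=I_v-I(P_v|P_{v_1})\in[-\infty,I_v].
\]
The delays of Pollak (1985) and Lorden (1971) are
\begin{align*}
D_v(T)&=\sup_{\tau}\EE_{\tau,v}(T-\tau+1\,|\,T\geq\tau),\\
\oD_v(T)&=\sup_\tau\,\mathrm{ess\,sup}\,\EE_{\tau,v}\big((T-\tau+1)^+\,|\,X_1,\ldots,X_{\tau-1}\big).
\end{align*}
We have $D_v\leq\oD_v$. Our lower bounds are proved for $D_v$ and our upper bounds for $\oD_v$, so every result holds for both measures.

\medskip
\textbf{Definition 1.} Let $\cW\subset\mathbb R$ be a Borel set, let $W_0\in\cW$, and let
\begin{equation}\label{rec}
W_n=f(W_{n-1},X_n),
\end{equation}
where $f$ is measurable, takes values in $\cW$ and is nondecreasing in its first argument. A \emph{monotone test with window $d\geq1$} is $T=\min\{n\geq1:A_n\text{ occurs}\}$, where
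\begin{equation}\label{alarm}
A_n=\{(W_{n-d},X_{n-d+1},\ldots,X_n)\in A\},\qquad n\geq d,
\end{equation}
for a fixed measurable set $A$ whose indicator is nondecreasing in the first coordinate. For $n<d$, $A_n$ is any event determined by $X_1,\ldots,X_n$.

\medskip
Given the window, $W_n$ is a nondecreasing function of $W_{n-d}$. Hence (\ref{alarm}) includes every rule $W_n\geq g(X_{n-d+1},\ldots,X_n)$, and a test with window $d$ is also a test with any longer window. The class contains the test (\ref{oal}) for every $g$. With $d=1$ it contains the one-sided Shewhart, CUSUM, Shewhart-CUSUM, EWMA and Shiryaev-Roberts charts, and the one-sided adaptive EWMA chart with Huber's score. No continuity of $f$ is required. Some restriction on $f$ is necessary, since one real number can encode the whole past. Monotonicity is a familiar tool in the study of run lengths, see Morais and Pacheco (1998).

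Throughout, $L=\log\gamma$ and $\gamma\to\infty$. For $0\leq a<\infty$, let $\cM(a)$ be the set of families $\{T_\gamma\}$ of monotone tests with
\[
\EE_0T_\gamma\geq\gamma,\qquad d/L\to a.
\]
All ingredients of the test may depend on $\gamma$. The \emph{efficiency} of a family at $v$ is
\[
\eff(v)=\liminf_{\gamma\to\infty}\frac{L}{I_vD_v(T_\gamma)}.
\]
It is at most $1$ (Lorden 1971, Lai 1998), and the family is \emph{first-order optimal at $v$} if it equals $1$. Let
\begin{equation}\label{Gamma}
\Gamma_a(v)=\frac{\alpha}{I_v}+\frac{1-\alpha}{\mu_v^+},\qquad \alpha=\min\{1,\,a\max(I_1,I_v)\}.
\end{equation}
The second term is read as $0$ if $\alpha=1$, and as $+\infty$ if $\alpha<1$ and $\mu_v\leq0$.

\medskip
\textbf{Theorem 1.} \textit{Let $0\leq a<\infty$ and $0<I_1,I_v<\infty$.}

\textit{(i) Every family in $\cM(a)$ that is first-order optimal at $v_1$ satisfies}
\[
\liminf_{\gamma\to\infty}D_v(T_\gamma)/L\geq\Gamma_a(v).
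\]

\textit{(ii) There is a family in $\cM(a)$, depending on $v_1$ and $v$, such that $\oD_{v_1}(T_\gamma)/L\to1/I_1$ and $\oD_v(T_\gamma)/L\to\Gamma_a(v)$.}

\medskip
Since $\mu_v<I_v$ whenever $P_v\neq P_{v_1}$, we obtain the following.

\medskip
\textbf{Corollary 1.} \textit{Let $P_v\neq P_{v_1}$. Some family in $\cM(a)$ is first-order optimal at both $v_1$ and $v$ if and only if $a\max\{I_1,I_v\}\geq1$.}

\medskip
\textbf{Remark 1.} The number $\Gamma_0(v)=1/\mu_v^+$ is the delay constant of the ordinary CUSUM test. So among monotone tests with window $o(\log\gamma)$ that are optimal at $v_1$, the CUSUM test has the best first-order delay at all $v$ simultaneously. Its zero efficiency when $\mu_v\leq0$ is shared by all of these tests.

\medskip
\textbf{Example 1.} Let $P_v=N(v,1)$, $v_0=0$ and $v_1=1$, as in Tang and Han (2023). Then $I_v=v^2/2$ and $\mu_v=v-1/2$. Table 1 gives the largest efficiency $1/(I_v\Gamma_a(v))$, computed from (\ref{Gamma}). Short windows help with large shifts. For $v\leq1/2$ the efficiency remains zero until the window is as long as the optimal delay $2\log\gamma$ at $v_1$, and then it jumps to one.

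\begin{center}
\textbf{Table 1}. Largest $\eff(v)$ in $\cM(a)$ subject to $\eff(1)=1$.\\[4pt]
\begin{tabular}{l|ccccc}
\hline
 & $0<v\leq0.5$ & $v=0.75$ & $v=1$ & $v=1.5$ & $v=3$\\
\hline
$a=0$ & 0 & 0.889 & 1 & 0.889 & 0.556\\
$a=0.1$ & 0 & 0.894 & 1 & 0.900 & 0.694\\
$a=0.5$ & 0 & 0.914 & 1 & 0.948 & 1\\
$a=1$ & 0 & 0.941 & 1 & 1 & 1\\
$a=2$ & 1 & 1 & 1 & 1 & 1\\
\hline
\end{tabular}
\end{center}

The idea of the lower bound is as follows. We measure a state by the logarithm of its false alarm risk. Optimality at $v_1$ forces this quantity to move like the random walk $\sum Z_i$ from most states visited under $P_{v_1}$. Under $P_v$ the statistic may visit entirely different states. However, these lie between states of the first kind, and by monotonicity they cannot overtake them.

\section{THE TRADE-OFF BETWEEN A SMALL SHIFT AND THE REFERENCE SHIFT}

One may hope to gain sensitivity to a small shift by giving up part of the efficiency at $v_1$. The next theorem gives the rate of exchange for normal observations.

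\medskip
\textbf{Theorem 2.} \textit{Let $P_v=N(v,1)$, $v_0=0$, $0<v<v_1$ and $aI_1<1$.}

\textit{(i) For each $\delta>0$ there is $C=C(v_1,a,\delta)$ such that, for all $t\geq1$ and every family in $\cM(a)$,}
\[
\eff(v)\geq e^{-t}\quad\Longrightarrow\quad\eff(v_1)\leq Cv\,t^{1/2+\delta}.
\]

\textit{(ii) There are positive constants $c,C,t_0$, depending only on $v_1$, such that whenever $t_0\leq t\leq v^{-2}$, some family of monotone tests with $d=1$, a constant limit and $\EE_0T_\gamma\geq\gamma$ satisfies}
\[
\eff(v)\geq e^{-Ct},\qquad \eff(v_1)\geq cv\,t^{1/2}.
\]

Taking $t$ of order $\log(1/v)$, and then $t$ a power of $1/v$, gives the following.

\medskip
\textbf{Corollary 2.} \textit{In the setting of Theorem 2, fix $v_1$, $a$ and $0<e_0\leq c$. As $v\downarrow0$,}
\begin{align*}
\sup_{\cM(a)}\min\{\eff(v),\eff(v_1)\}&=v\,(\log(1/v))^{1/2+o(1)},\\
\sup_{\cM(a):\ \eff(v_1)\geq e_0}\eff(v)&=\exp\{-v^{-2+o(1)}\}.
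\end{align*}

\textbf{Remark 2.} The CUSUM test designed for the shift $\theta$ has efficiency $(2\theta v-\theta^2)^+/v^2$ at $v$. The best choice of $\theta$ gives $\min\{\eff(v),\eff(v_1)\}=4vv_1/(v+v_1)^2$. Hence a single monotone statistic can beat every CUSUM test by an unbounded factor, but this factor is only $(\log(1/v))^{1/2+o(1)}$. The statistic in (ii) alternates between two kinds of zones. It climbs through the first kind quickly under $P_{v_1}$. The second kind acts as a ratchet, through which it falls back less often under $P_v$ than in control.

\section{A TIME-DEPENDENT RECURSION THAT IS OPTIMAL AT EVERY ALTERNATIVE}

Theorems 1 and 2 use the same map $f$ at every step. This assumption cannot be removed.

\medskip
\textbf{Theorem 3.} \textit{Fix $P_{v_0}$. For all large $\gamma$ there are nonrandom measurable maps $f_n(w,x)$, depending on $\gamma$ and nondecreasing in $w$, such that the test}
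\[
T_\gamma=\min\{n\geq1:W_n\geq\log(\gamma+1)\},\qquad W_n=f_n(W_{n-1},X_n)^+,\quad W_0=0,
\]
\textit{has $\EE_0T_\gamma\geq\gamma$ and satisfies $\oD_v(T_\gamma)/L\to1/I_v$ for every $P_v$ with $0<I_v<\infty$.}

\medskip
The convergence is pointwise in $v$. Reaching all alternatives through countably many bounded scores is a known device, see Ramdas (2026). The point here is that a single order-preserving statistic can carry all the scores. Each score acts in its own bands of the state space, and these bands travel upward at their own speed. After a change, the statistic stays ahead of any band with which its score can keep up.

\section{CONCLUSION}

We have obtained three results for independent observations with a known in-control distribution.

(1) For time-homogeneous monotone tests with window $(a+o(1))\log\gamma$ that are first-order optimal at $v_1$, the best delay constant at $v$ is exactly $\Gamma_a(v)$. This bounds what any choice of $g$ in (\ref{oal}) can achieve while keeping optimality at $v_1$.

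(2) For normal mean shifts and $aI_1<1$, the trade-off between two shifts is governed by the exponent $1/2$ in Theorem 2.

(3) With a time-dependent recursion, there is no first-order loss at all.

The lower bounds do not cover two-sided charts, recursions whose update depends on the window, or limits adjusted by the mean of the entire past. They concern the worst change-point, not the ARL for $\tau=1$ alone; see Knoth \emph{et al}. (2021) on this distinction. The constructions are asymptotic, and we make no claim about their performance for moderate $\gamma$.

\bigskip
\noindent\textbf{Appendix: Proofs of Theorems}
\setcounter{equation}{0}
\renewcommand\theequation{A.\arabic{equation}}
\medskip

We first construct the function used in both lower bounds. Take a family in $\cM(a)$, write $T=T_\gamma$ and $D_v=D_v(T_\gamma)$, and let $\gamma$ be large. Put $\ell=\lceil L^3\rceil$. As in Lai (1998), there is $\tau$ with $\PP_0(T\geq\tau)>0$ and $\PP_0(T<\tau+\ell\,|\,T\geq\tau)\leq\ell/\gamma$. Indeed, otherwise $\EE_0T<\ell\sum_{j\geq0}(1-\ell/\gamma)^j=\gamma$.

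In the proofs of the lower bounds we condition on $\{T\geq\tau\}$ and relabel time $\tau-1$ as time $0$. Let $\cF_k$ be the history up to the new time $k$. The law of $\cF_0$, and so of $W_0$, is the same under $\PP_0$ and every $\PP_v$. Formula (\ref{alarm}) remains valid, and
\[
\PP_0(T\leq\ell)\leq\ell/\gamma,\qquad \EE_vT\leq D_v.
\]
For $j\geq d$ let $q_j(w)$ be the in-control probability of $A_j$ when the recursion starts from $w$; the recursion is continued after an alarm. Then $q_j$ is nondecreasing and $\EE_0q_j(f(w,X_1))=q_{j+1}(w)$. Define
\[
u(w)=\log\Big(\gamma^{-1}+\sum_{j\geq d}e^{-j/L}q_j(w)\Big).
\]
The function $u$ is nondecreasing, $-L\leq u\leq\log(L+1)$, and
\begin{equation}\label{super}
\EE_0\exp\{u(f(w,X_1))-u(w)\}\leq e^{1/L}\qquad(w\in\cW).
\end{equation}
For $m\leq L$, a change of measure gives
\[
\EE_v\Big[\exp\Big\{u(W_{k+m})-u(W_k)-\sum_{i=k+1}^{k+m}Z_i^v\Big\}\,\Big|\,\cF_k\Big]\leq e.
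\]
Consequently, whatever the state $W_k$,
\begin{equation}\label{ui}
\EE_v\big[(u(W_{k+m})-u(W_k)-B)^+\,|\,\cF_k\big]\leq\beta_{v,m}(B):=\EE_v\Big(\sum_{i=1}^mZ_i^v-\frac B2\Big)^++e^{1-B/2}.
\end{equation}
The bound does not depend on $\gamma$, and it tends to $0$ as $B\to\infty$.

\medskip
\textbf{Lemma 1.} \textit{Under $\PP_v$:}

\textit{(a) $u(W_j)=-L+o_P(L)$ for each fixed $j\geq0$.}

\textit{(b) $I_vT\geq L-o_P(L)$.}

\textit{(c) If $D_v=O(L)$, then $u(W_k)+(T-k)I_v\geq-o_P(L)$ uniformly in $0\leq k\leq T-d$.}

\textit{(d) Let $D_v=O(L)$, fix $y\in(aI_v,1)$ and $m\geq1$, and let $\sigma$ be the first nonnegative multiple of $m$ with $u(W_\sigma)\geq-yL$. Then $\PP_v(\sigma\leq T)\to1$ and $(T-\sigma)^+I_v\geq yL-o_P(L)$.}

\medskip
\textbf{Proof.} Since $A_j\subset\{T\leq j\}$, we have $\EE_0e^{u(W_0)}\leq(1+\ell^2)/\gamma+Le^{-L^2}$. Markov's inequality gives (a) for $j=0$, and (\ref{ui}) extends it to fixed $j$.

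Fix $\varepsilon\in(0,1)$ and $C\geq1/I_v$. By the strong law, the event
\[
\Omega=\Big\{\Big|\sum_{i=k+1}^nZ_i^v-(n-k)I_v\Big|\leq\varepsilon L/2\ \text{ for all }0\leq k\leq n\leq CL\Big\}
\]
has $\PP_v$-probability tending to one. Changing measure,
\[
\PP_v(I_vT\leq(1-\varepsilon)L,\ \Omega)\leq e^{(1-\varepsilon/2)L}\ell/\gamma\to0.
\]
This proves (b), and this argument applies to any test with in-control ARL at least $\gamma$.

For $k+d\leq n\leq CL$ we have $q_{n-k}\leq e^{C+u}$. Changing the measure of $X_{k+1},\ldots,X_n$ only,
\[
\PP_v\big(A_n,\ \Omega,\ u(W_k)+(n-k)I_v<-\varepsilon L\big)\leq e^{C-\varepsilon L/2}.
\]
Sum over the $O(L^2)$ pairs $(k,n)$, use $\PP_v(T>CL)\leq D_v/(CL)$, and let first $\gamma$ and then $C$ tend to infinity. This gives (c).

For (d), the following statements hold with probability tending to one. By (b), $T\geq d$. By (c) at the largest multiple of $m$ not exceeding $T-d$, we have $\sigma\leq T-d$. By (a), $\sigma\geq m$. Now apply (c) at $k=\sigma-m$, where $u(W_k)<-yL$. \hfill$\Box$

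\bigskip
\textbf{Proof of Theorem 1(i).} If $\alpha=1$, the claim follows from Lemma 1(b). Let $\alpha<1$. We may assume that the lower limit is finite and pass to a subsequence attaining it, so that $D_v=O(L)$. Fix $y\in(\alpha,1)$, an integer $m\geq1$, and $B$ so large that $\beta:=\beta_{v_1,1}(B)<I_1/2$. Put $n=\lfloor(1-y)L/I_1\rfloor$.

\emph{Step 1: good states.} Let $F(w)$ be the state reached from $w$ after the observations $X_1,\ldots,X_m$. Set
\[
Y_w=e^{u(F(w))-u(w)-m/L},\qquad\Lambda=e^{Z_1+\cdots+Z_m},\qquad\rho(w)=\EE_0\sqrt{Y_w\Lambda}=\EE_{v_1}\sqrt{Y_w/\Lambda}.
\]
By (\ref{super}), $\EE_0Y_w\leq1$, so $0<\rho(w)\leq1$. Call $w$ \emph{good} if $\rho(w)\geq1-\delta$. For a good state,
\[
\EE_0(\log^+Y_w-\log^+\Lambda)^2\leq4\EE_0(\sqrt{Y_w}-\sqrt\Lambda)^2\leq8\delta.
\]
Now $P_v^m\ll P_{v_0}^m$, and by (\ref{ui}) the variables $\log^+Y_w$ are uniformly integrable under $\PP_v$, over all $w$ and all large $\gamma$. We can therefore fix $\delta\in(0,1)$, independent of $\gamma$, such that
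\begin{equation}\label{good}
\EE_v\log^+Y_w\leq\EE_v(Z_1+\cdots+Z_m)^++1\qquad\text{for every good }w.
\end{equation}

\emph{Step 2: good states cover most levels.} In this step we work under $\PP_{v_1}$. Optimality gives $\EE_{v_1}T\leq(1+o(1))L/I_1$. Together with Lemma 1(b), this yields $T=L/I_1+o_P(L)$. Since $y>aI_1$, we have $n+m\leq T-d$ with probability tending to one. Lemma 1(c) then gives
\begin{equation}\label{end}
u(W_k)\geq-yL-o_P(L),\qquad n\leq k\leq n+m.
\end{equation}
For $1\leq j\leq m$, let $n_j\in(n,n+m]$ be congruent to $j$ modulo $m$. Conditioning on successive blocks of length $m$ shows that
\[
\exp\Big\{\frac12\Big(u(W_{n_j})-u(W_j)-\frac{n_j-j}{L}-\sum_{i=j+1}^{n_j}Z_i\Big)\Big\}\prod_{\substack{1\leq k\leq n\\ k\equiv j\ (\mathrm{mod}\ m)}}\frac1{\rho(W_k)}
\]
has mean one. The exponent is at least $-o_P(L)$, by (\ref{end}), Lemma 1(a) and the law of large numbers. Apply Markov's inequality and sum over $j$ to get $\sum_{k=1}^n\log(1/\rho(W_k))=o_P(L)$. Thus $W_k$ is good for all but $o_P(L)$ indices $k\leq n$. Also, by (\ref{ui}), with probability at least $1/2$,
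\[
\sum_{k=1}^n(u(W_k)-u(W_{k-1})-B)^+\leq2n\beta.
\]

Hence, for each large $\gamma$, we can fix one nonrandom path $w_0,\ldots,w_n$ that satisfies the last inequality, has $o(L)$ indices that are not good, and has $u(w_0)=-L+o(L)$ and $u(w_n)\geq-yL-o(L)$. Let $\cG$ be the set of its good states, and put
\[
E=\bigcup_{w\in\cG}[u(w)-B,u(w)),\qquad\varphi(x)=\mathrm{Leb}(E\cap(-\infty,x]).
\]
Every level in $[u(w_0),u(w_n))$ lies in some interval $[u(w_{k-1}),u(w_k))$. The part of that interval outside $E$ has length at most $(u(w_k)-u(w_{k-1})-B)^++B\one\{w_k\notin\cG\}$. It follows that
\begin{equation}\label{cover}
\varphi(-yL)-\varphi(-L)\geq(1-y)(1-2\beta/I_1)L-o(L).
\end{equation}
The function $\varphi$ is nondecreasing, $1$-Lipschitz and bounded by $O(L)$.

\emph{Step 3: a drift bound at every state.} We claim that, for all $w\in\cW$,
\begin{equation}\label{drift}
\EE_v\varphi(u(F(w)))-\varphi(u(w))\leq R_m:=B+2+\EE_v(Z_1+\cdots+Z_m)^+.
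\end{equation}
If no $w'\in\cG$ has $u(w')>u(w)$, then $\varphi(u(w))$ is the maximum of $\varphi$ and the claim is clear. Otherwise choose such a $w'$ with the smallest $u(w')$. Then $w'>w$ and $\varphi(u(w'))\leq\varphi(u(w))+B$. Monotonicity gives $F(w)\leq F(w')$, so
\[
\varphi(u(F(w)))\leq\varphi(u(w))+B+\log^+Y_{w'}+m/L.
\]
Now (\ref{drift}) follows from (\ref{good}).

\emph{Step 4: the delay.} Take $\sigma$ from Lemma 1(d), and let $\sigma'=\min\{\sigma,m\lceil T/m\rceil\}$. Then $\PP_v(\sigma'=\sigma)\to1$. Optional stopping in (\ref{drift}), with (\ref{cover}) and Lemma 1(a), gives
\[
R_m\,\EE_v\sigma'/m\geq(1-y)(1-2\beta/I_1)L-o(L).
\]
Since $T\geq\sigma'-m+(T-\sigma)^+$, Lemma 1(d) yields
\[
\liminf\frac{D_v}{L}\geq\frac m{R_m}(1-y)\Big(1-\frac{2\beta}{I_1}\Big)+\frac y{I_v}.
\]
We have $\EE_vZ_1^+<\infty$, because $\EE_ve^{Z_1-Z_1^v}\leq1$. Hence $R_m/m\to\mu_v^+$ by the law of large numbers. Let $m\to\infty$, then $B\to\infty$, and finally $y\downarrow\alpha$. \hfill$\Box$

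\bigskip
\textbf{Proof of Theorem 1(ii).} By (i) and Lemma 1(b), only upper bounds are needed. If $\Gamma_a(v)=\infty$, the CUSUM test (1) with $c=L$ will do (Lorden 1971). Otherwise write $v_2=v$, $I_2=I_v$, and fix $\varepsilon\in(0,1/3)$. Truncate $Z^{v_j}$ and subtract a small constant. This gives functions $\psi_1,\psi_2$ and constants $M>0$, $\eta\in(0,1)$ with
\[
|\psi_j|\leq M,\qquad\EE_0e^{\psi_j(X_1)}\leq1-\eta,\qquad\EE_{v_j}\psi_j(X_1)\geq(1-\varepsilon)I_j.
\]
If $\alpha<1$, then $\mu_v>0$, and we also arrange that $\EE_v\psi_1(X_1)\geq(1-\varepsilon)\mu_v$.

Let $b_j=(1-aI_j)^+L$. Let $\pi(w)$ be $0$ for $w\leq b_1-2M$, be $1$ for $w\geq b_1$, and be linear in between. On $\cW=[0,\infty)$ take $W_0=0$ and
\[
f(w,x)=\big(w+(1-\pi(w))\psi_1(x)+\pi(w)\psi_2(x)\big)^+.
\]
This is nondecreasing in $w$, since $|\psi_2-\psi_1|\leq2M$. By convexity, $\EE_0e^{W_n}\leq1+(1-\eta)\EE_0e^{W_{n-1}}$, so $\EE_0e^{W_n}\leq1/\eta$. Put $d_j=\lceil(\min\{1,aI_j\}+3\varepsilon)L/I_j\rceil$. Signal at time $n$ if, for $j=1$ or $j=2$, we have $n\geq d_j$ and
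\[
W_{n-d_j}\geq L+\log(4/\eta)-\sum_{i=n-d_j+1}^n\psi_j(X_i).
\]
This is a monotone test with window $d=\max\{d_1,d_2,\lceil aL\rceil\}$. Markov's inequality gives $\PP_0(A_n)\leq1/(2\gamma)$. Hence $\EE_0T\geq\sum_{n\geq0}(1-n/(2\gamma))^+\geq\gamma$.

After a change to $v_j$, wait until $W\geq b_j-2M$, and then take $d_j$ more observations. By the law of large numbers these produce an alarm with probability tending to one, uniformly in the past. If they do not, repeat. Thus $\oD_{v_j}\leq(1+o(1))(t_j+d_j)$, where $t_j$ is the largest expected waiting time over all starting states. We have $t_j=0$ if $b_j=0$.

The increments of $W$ are bounded by $M$. Under $P_{v_1}$ its drift below $b_1-2M$ is at least $(1-\varepsilon)I_1$, so $(1-\varepsilon)t_1\leq b_1/I_1+O(1)$. Suppose $b_2>0$, so that either $\alpha<1$ or $b_1=0$. Under $P_v$ the drift is at least $(1-\varepsilon)\mu_v$ on $[0,b_1)$ and at least $(1-\varepsilon)I_v$ on $[b_1,\infty)$. In particular it is bounded below by a positive constant. By Azuma's inequality, the expected time spent below $b_1$ after first reaching $b_1$ is $O(1)$. Therefore
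\[
(1-\varepsilon)t_2\leq\frac{\min\{b_1,b_2\}}{\mu_v}+\frac{(b_2-b_1)^+}{I_v}+O(1),
\]
where the first term is omitted if $b_1=0$. Note that $\min\{b_1,b_2\}=(1-\alpha)L$ and $(b_2-b_1)^++\min\{1,aI_v\}L=\alpha L$. So
\[
\limsup\oD_{v_1}/L\leq1/I_1+O(\varepsilon),\qquad\limsup\oD_v/L\leq\Gamma_a(v)+O(\varepsilon).
\]
Let $\varepsilon\to0$ sufficiently slowly with $\gamma$. Then $d/L\to a$, and the proof is complete. \hfill$\Box$

\bigskip
\textbf{Proof of Theorem 2(i).} Constants depend only on $v_1,a,\delta$, and $\gamma$ is large in terms of all other quantities. We may assume $\delta<1/2$ and $\eff(v_1)>0$, so that $D_v$ and $D_{v_1}$ are $O(L)$. Fix $aI_1<y<y'<1$. Let $U^*=\{w:u(w)\geq-yL\}$, and let $\sigma$ be its hitting time. By Lemma 1(a), (d) and Markov's inequality,
\begin{equation}\label{third}
\PP_\theta\big(u(W_0)\leq-y'L,\ \sigma\leq2D_\theta\big)\geq1/3,\qquad\theta\in\{v,v_1\}.
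\end{equation}
Put $t'=t+C_0$ and $\varepsilon=e^{-t'}$. The constant $C_0\geq0$ is chosen in Step 4, and no constant before that point depends on it.

\emph{Step 1: dividing the states into zones.} By (\ref{third}) there is a state $w_1$ with $u(w_1)\leq-y'L$ from which, under $P_{v_1}$, the set $U^*$ is reached within $2D_{v_1}$ steps with probability at least $1/3$. For $w\geq w_1$, let $V(w)$ be the expected time under $P_{v_1}$ to reach $U^*$ for the recursion $w\mapsto\max\{w,f(w,X)\}$. This recursion is monotone, dominates the original one and never decreases. Hence $V$ is nonincreasing, $V(w_1)\leq6D_{v_1}$, and for $w\notin U^*$ the variable
\[
R=V(w)-V(\max\{w,f(w,X)\})\geq0
\]
has $\EE_{v_1}R=1$. Since $R\leq\frac12+\sum_{j\geq0}2^{j-1}\one\{R\geq2^{j-1}\}$, there is $s=2^j\geq1$ with $\PP_{v_1}(R\geq s/2)\geq(1-2^{-\delta})s^{-1-\delta}$.

Given $w_i\notin U^*$, let $s_i$ be such a number for $w=w_i$. Choose $w_{i+1}$ in the upper set $\{w\geq w_1:V(w)\leq V(w_i)-s_i/2\}$, so near its lower end that $\PP_{v_1}(f(w_i,X)\geq w_{i+1})\geq cs_i^{-1-\delta}$. Normal likelihood ratios have moments of all orders. So H\"older's inequality gives, with a smaller $c\leq1$,
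\begin{equation}\label{jump}
\PP_0(f(w,X)\geq w_{i+1})\geq\lambda_i:=cs_i^{-1-2\delta}\qquad\text{for all }w\geq w_i.
\end{equation}
The construction reaches $U^*$ after finitely many steps, and $\sum_is_i\leq12D_{v_1}$. Each state $w\geq w_1$ outside $U^*$ lies in one zone $[w_i,w_{i+1})$. Put $u_i=u(w_i)$ and $l_i=u_{i+1}-u_i$.

Write $z_w=u(f(w,X))-u(w)$ and $r(w)=\EE_0(1-e^{z_w})^++2/L\in[2/L,2]$. By (\ref{super}), $\EE_0(e^{z_w}-1)^+\leq r(w)$. The function $x\mapsto(1-e^x)^+$ is nonincreasing and $1$-Lipschitz, so monotonicity of $f$ gives
\begin{equation}\label{lip}
r(w')\leq r(w)+u(w')-u(w)\qquad(w\leq w').
\end{equation}
Let $r_i=r(w_i)$. By (\ref{jump}), $\lambda_i(e^{l_i}-1)\leq r_i$. Thus $l_i\leq\log(3/\lambda_i)$ and $r_{i+1}+l_i\leq r_i+2l_i\leq3r_i/\lambda_i$. The numbers $\Delta_i=\log(1+l_i/r_{i+1})$ therefore satisfy the telescoping bound
\begin{equation}\label{tele}
\sum_i\Delta_i\leq\sum_i\Big(\log\frac3{\lambda_i}+\log\frac{r_i}{r_{i+1}}\Big)\leq CD_{v_1}+\log L.
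\end{equation}

\emph{Step 2: a Lyapunov function.} Let $\kappa_i=Kv/\sqrt{\lambda_i}=C_1vs_i^{1/2+\delta}$, where the constant $K\geq1$ is chosen in Step 3. If $C_1v(t')^{1/2+\delta}>1$, the theorem follows from $\eff(v_1)\leq1$. So we may assume that $\kappa_i>1$ only when $s_i>t'$. Put $k=4\sqrt{t'}$ and $\varepsilon_i=\max\{r_{i+1},\kappa_i\varepsilon\}$, and define
\[
h_i(x)=\begin{cases}
\dfrac{\kappa_i}{|x-u_{i+1}|+\varepsilon_i}\,\one\big\{|x-u_{i+1}|\leq\min(2\kappa_i,\,e^k(l_i+\varepsilon_i))\big\},&\kappa_i\leq1,\\[10pt]
(l_i+1+t')\,\one\{u_i-1\leq x\leq u_i\},&\kappa_i>1,
\end{cases}
\]
\[
\zeta(x)=\int_{-\infty}^x\sum_ih_i(s)\,ds,\qquad\Phi(x)=\int_{-\infty}^xe^{s/2-\zeta(s)}ds.
\]
If $s_i>t'$, then in either case
\[
\int h_i\leq C\kappa_i(t'+\log(3/\lambda_i))\leq Cv(t')^{1/2+\delta}s_i.
\]
If $s_i\leq t'$, then
\[
\int h_i\leq C\kappa_i(k+\Delta_i)\leq Cv(t')^{1/2+\delta}(s_i+\Delta_i).
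\]
Summing and using (\ref{tele}),
\begin{equation}\label{mass}
\zeta(\infty)\leq Cv(t')^{1/2+\delta}(D_{v_1}+\log L).
\end{equation}

\emph{Step 3: the drift under $P_v$.} We prove that, for every $w$ in a zone $[w_i,w_{i+1})$,
\begin{equation}\label{lyap}
\EE_v\Phi(u(f(w,X)))\leq(1+Cv^2\varepsilon)\,\Phi(u(w)).
\end{equation}
Write $x=u(w)$, $z=z_w$, $S=vX-v^2/2$ and $G(s)=s/2+\zeta(x+s)-\zeta(x)$. Then
\begin{equation}\label{J}
\frac{\EE_v\Phi(x+z)-\Phi(x)}{\Phi'(x)}=\EE_0J+\EE_0(e^z-1),\qquad J=\int_0^ze^s(e^{S-G(s)}-1)\,ds.
\end{equation}
The last expectation is at most $2/L\leq v^2\varepsilon$. The function $G(s)$ has the sign of $s$, and $|G(s)|\geq|s|/2$. So $s^*:=\sup\{|s|:|G(s)|\leq2|S|\}\leq4|S|$. For $s>0$ use $e^{S-G}\leq(e^{2S-G}+e^{-G})/2$, and for $s<0$ use $1-e^{S-G}\leq|S|-|G|$. In both cases
\[
\mathrm{sgn}(s)(e^{S-G(s)}-1)\leq|S|e^{2|S|}\one\{|s|\leq s^*\}-\tfrac14\min\{|G(s)|,1\}.
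\]
It follows that
\begin{equation}\label{Jb}
J\leq|S|e^{6|S|}s^*-\frac14\Big|\int_0^ze^s\min\{|G(s)|,1\}\,ds\Big|.
\end{equation}
In particular $\EE_0J\leq Cv^2$. Since $\zeta$ is nondecreasing, we also have $\Phi(x)\geq2\Phi'(x')$ for all $x'\leq x$.

Suppose $\kappa_i>1$. Taking $x'=u_i-1$ gives
\[
\Phi'(x)/\Phi(x)\leq\exp\{(l_i+1)/2-(l_i+1+t')\}\leq\varepsilon,
\]
and (\ref{lyap}) follows from (\ref{J}).

Suppose $\kappa_i\leq1$. As $\Phi'\leq\Phi$, it suffices to show $\EE_0J\leq Cv^2\varepsilon$. Put $\rho_0=u_{i+1}-x$ and $\rho=\rho_0+\varepsilon_i$. For $|s|\leq(e^k-1)\rho$ we have $|x+s-u_{i+1}|\leq e^k(l_i+\varepsilon_i)$. Hence $G'(s)\geq\kappa_i/(|s|+\rho)$ almost everywhere in this range; where $|x+s-u_{i+1}|>2\kappa_i$, the term $1/2$ in $G'$ supplies this bound. Thus, for all $s$,
\begin{equation}\label{Gb}
|G(s)|\geq\kappa_i\min\{\log(1+|s|/\rho),k\}.
\end{equation}
On $\{2|S|<\kappa_ik\}$ this gives $s^*\leq\rho(e^{2|S|/\kappa_i}-1)$. On the complement we use $s^*\leq4|S|$. Since $\kappa_i\geq v$ and $|S|\leq v(|X|+v_1)$, normal tail bounds give
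\[
\EE_0\big(|S|e^{6|S|}s^*\big)\leq C_2v^2\big(\rho/\kappa_i+e^{-k^2/16}\big)=C_2v^2(\rho/\kappa_i+\varepsilon),
\]
where $C_2$ depends only on $v_1$. Next,
\[
\min\{|G(s)|,1\}\geq(\kappa_i/4)\min\{|e^s-1|/\rho,1\}.
\]
For $s\leq1$ this follows from (\ref{Gb}) and $|e^s-1|\leq2|s|$, and for $s>1$ from $G(s)\geq1/2$. With the convex function $\chi(b)=\int_0^b\min\{s,1\}ds$, inequality (\ref{Jb}) now gives
\begin{equation}\label{EJ}
\EE_0J\leq C_2v^2(\rho/\kappa_i+\varepsilon)-\frac{\kappa_i\rho}{16}\,\EE_0\chi(|e^z-1|/\rho).
\end{equation}
By (\ref{lip}) and $2/L\leq\kappa_i\varepsilon$, we have $\rho\leq2\rho_0+\EE_0(1-e^z)^++2\kappa_i\varepsilon$. So at least one of $\rho_0$, $\EE_0(1-e^z)^+$ and $\kappa_i\varepsilon$ is at least $\rho/5$.

In the first case, the last expectation in (\ref{EJ}) is at least $\lambda_i\chi(1/5)=\lambda_i/50$, by (\ref{jump}). In the second case the same bound holds by Jensen's inequality. Choose $K^2\geq800C_2$. Then (\ref{EJ}) gives $\EE_0J\leq C_2v^2\varepsilon$ in both cases. In the third case it gives $\EE_0J\leq6C_2v^2\varepsilon$ directly. This proves (\ref{lyap}).

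\emph{Step 4: conclusion.} Let $\Phi_0=\Phi(-y'L)\leq2e^{-y'L/2}$. For $w<w_1$, monotonicity bounds the left side of (\ref{lyap}) by $(1+Cv^2\varepsilon)\Phi_0$. Induction on $n$ therefore gives
\[
\EE_v\big[\Phi(u(W_{n\wedge\sigma}));\,u(W_0)\leq-y'L\big]\leq(n+1)(1+Cv^2\varepsilon)^n\Phi_0.
\]
On $U^*$ we have $\Phi(u)\geq2e^{-yL/2-\zeta(\infty)}$. Take $n=\lfloor2D_v\rfloor$, which is at most $5e^tL/v^2$ because $\eff(v)\geq e^{-t}$. By (\ref{third}),
\[
(y'-y)L/2\leq\zeta(\infty)+5Ce^{-C_0}L+o(L).
\]
Choose $C_0$ so that $5Ce^{-C_0}\leq(y'-y)/4$. Then (\ref{mass}) yields $L\leq Cv\,t^{1/2+\delta}D_{v_1}$ for large $\gamma$, as required. \hfill$\Box$

\bigskip
\textbf{Proof of Theorem 2(ii).} Constants now depend only on $v_1$. Define $x_t$ by $\PP_v(X_1>x_t)=1/t$. Taking $t_0$ large ensures that $v\leq v_1/2$ and $x_t>2v_1$.

\emph{Step 1: the recursion.} Let $H=\lceil t^{3/2}\rceil$. The integer $K\geq2$ and the number $k\in[0,v_1/2]$ are chosen below. Call the multiples of $K+H$ \emph{floors}. An integer $w$ is a \emph{climbing state} if its residue modulo $K+H$ lies in $\{0,\ldots,K-1\}$, and a \emph{holding state} otherwise. Put $k(w)=k$ at climbing states and $k(w)=0$ at holding states. Let
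\[
f(w,x)=w+\one\{x-k(w)>v_1\}-\one\{x-k(w)<-v_1\},
\]
except that a holding state is sent to the next floor above it when $x>x_t$. No value of $x$ moves one state up and another down, and no floor is skipped. It follows that $f$ is nondecreasing in $w$. It is also nondecreasing in $x$.

\emph{Step 2: the odds of gaining a floor.} Let the observations be $N(\theta,1)$, $0\leq\theta\leq v$. Starting from a floor, let $Q(\theta)$ be the odds of reaching the floor above before the floor below. Put $p(\theta)=\PP(N(\theta,1)>v_1)$. Decomposing into excursions from $0$,
\begin{equation}\label{odds}
Q(\theta)=\frac{p(\theta-k)\,A(\theta)}{p(k-\theta)\,B(\theta)}\,G(\theta).
\end{equation}
Here $A$, $1/G$ and $B$ are the probabilities of passing, before hitting $0$, from $1$ to $K+H$, from $-1$ to $-H-1$, and from $-H-1$ to $-H-K$, respectively. By coupling, $A$ is nondecreasing and $B$ is nonincreasing in $\theta$.

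Write $p_\pm=p(\pm\theta)$ and $\lambda=\PP(N(\theta,1)>x_t)\leq1/t$. Then $G=G_{H+1}$, where $G_0=0$, $G_1=1$ and
\[
(p_++p_-)G_j=p_-G_{j+1}+(p_+-\lambda)G_{j-1}.
\]
The characteristic roots are $\xi(1\pm\sqrt\Delta)$, so that
\[
G=\xi^H\sum_{i\geq0}\binom{H+1}{2i+1}\Delta^i,\qquad\xi=\frac{p_++p_-}{2p_-},\qquad\Delta=\frac{(p_+-p_-)^2+4\lambda p_-}{(p_++p_-)^2}.
\]
On $[0,v]$ we have $(\log\xi)'\geq c$, and $(p_+-p_-)/(p_++p_-)$ is nonnegative and increasing. Also $(\log\lambda)'\geq x_t-v$, so $\lambda p_-/(p_++p_-)^2$ is increasing if $t_0$ is large. Hence $\Delta$ is increasing, and (\ref{odds}) gives
\begin{equation}\label{sens}
Q(\theta')\geq e^{cH(\theta'-\theta)}Q(\theta),\qquad0\leq\theta\leq\theta'\leq v.
\end{equation}

Since $v\leq t^{-1/2}$, the larger root is at most $1+Ct^{-1/2}$. So $G\leq(H+1)(1+Ct^{-1/2})^H\leq e^{Ct}$. If $k=v_1/2$ and $\theta=v/2$, the climbing states have a downward bias bounded away from zero. The gambler's ruin formula then gives $A\leq e^{-c(K-1)}$ and $B\geq c$. We can therefore take $K=\lceil C't\rceil$, with $C'$ a large constant, such that $Q(v/2)\leq1$ when $k=v_1/2$. When $k=0$ the chain dominates a symmetric walk, so $Q(v/2)\geq1$. By continuity we can choose $k$ with $Q(v/2)=1$. Then (\ref{sens}) gives
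\[
Q(0)\leq e^{-N},\qquad Q(v)\geq e^N,\qquad N:=cHv/2.
\]

\emph{Step 3: the run lengths.} Use the recursion $f^+$ with $W_0=0$. Signal when $W$ reaches $n(K+H)$, where $n=\lceil L/N\rceil+1$. Recording each change of floor gives a nearest-neighbour walk on $\{0,\ldots,n\}$ with upward odds $Q(\theta)$, forced upward at $0$. In control, an excursion of this walk from $0$ reaches $n$ with probability at most $e^{-N(n-1)}\leq1/\gamma$. Hence $\EE_0T\geq\gamma$.

By monotonicity, the worst state at the change-point is $0$. Under $P_v$ the walk on floors needs at most $n/\tanh(N/2)$ moves on average. From any state, $K$ observations above $3v_1/2$ followed by one above $x_t$ carry the chain at least to the next floor above. This pattern has probability at least $e^{-Ct}$, and two such patterns in a row force a move. So each move takes expected time at most $e^{Ct}$. Since $N\geq cv$, we get $\limsup\oD_v/L\leq e^{Ct}/v^2$, and so $\eff(v)\geq e^{-Ct}$.

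Under $P_{v_1}$ the increments dominate those of a walk that steps up with probability $p(v_1/2)$ and down with probability $p(-v_1/2)$. Starting from a floor $b$, the expected total time spent below $b+K$ is thus at most $CK$. Each visit to $[b+K,b+K+H)$ leads at once to the next floor with probability at least $1/t$. So the next floor is reached in expected time at most $Ct$, and $\oD_{v_1}\leq Ctn$. This gives $\eff(v_1)\geq cN/t\geq c'v\,t^{1/2}$. \hfill$\Box$

\bigskip
\textbf{Proof of Theorem 3.} Take the simple functions with rational values on a countable algebra generating the Borel sets. Shift each by a constant so that $\EE_0e^{\psi(X_1)}=1$. Approximating truncations of $Z^v$ shows that the supremum of $\EE_v\psi(X_1)$ over this countable family is $I_v$, for every $v$. Choose pairs $(\psi_j,c_j)$, $j\geq1$, with distinct $c_j>0$, such that each $\psi$ is paired with a dense set of values in $(0,\infty)$. Then
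\begin{equation}\label{dense}
\sup\{c_j:\ c_j<\EE_v\psi_j(X_1)\}=I_v.
\end{equation}

\emph{Step 1: the recursion.} Fix $k$, and let $M$ bound $|\psi_j|$ and $c_j$ for $j\leq k$. Put $\omega=L^{1/3}$ and $K=\omega^2$. Call a time $n$ \emph{crowded} if $(c_i-c_j)n$ is within $2\omega$ of $K\mathbb Z$ for some distinct $i,j\leq k$. Any $\ell$ consecutive times contain $O(\omega\ell/K+\omega)$ crowded ones.

Let $N_n$ be the number of crowded times in $[1,n-1]$, and put $b_j(n)=c_jn-MN_n$. The \emph{$j$-bands} at time $n$ are the intervals $[b_j(n)-\omega,b_j(n)]+iK$, $i\in\mathbb Z$. At an uncrowded time, distinct bands are more than $\omega$ apart. Let $g_n(w,x)=w+\psi_j(x)$ if $n$ is uncrowded and $w$ lies in a $j$-band, and let $g_n(w,x)=w$ otherwise. Define
\[
f_n(w,x)=\inf_{w'\geq w}g_n(w',x),\qquad w\in\mathbb R.
\]
This map is nondecreasing in $w$, and $\EE_0e^{f_n(w,X_n)}\leq e^w$. So $e^{W_n}-n$ is a supermartingale under $\PP_0$, and optional stopping gives $\EE_0T_\gamma\geq\gamma$. If $n$ is uncrowded, $\omega\geq M$, and $w$ lies in a $j$-band with upper end $b$, then
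\begin{equation}\label{band}
f_n(w,x)\geq\min\{w+\psi_j(x),b\}.
\end{equation}

\emph{Step 2: following a band.} Suppose $j\leq k$ and $\EE_v\psi_j(X_1)\geq c_j+1/k$. Let the observations have distribution $P_v$ from time $\tau$ on. Follow the $j$-band whose upper end $b(n)=b_j(n)+iK$ satisfies $-K<b(\tau)\leq0$. The lag $U_n=(b(n)-W_{n-1})^+$ starts from $U_\tau=0$. At a crowded time $W$ stays fixed and $b$ does not increase, so $U_{n+1}\leq U_n$. At an uncrowded time with $U_n\leq\omega$, monotonicity and (\ref{band}) give
\[
U_{n+1}\leq\max\{U_n+c_j-\psi_j(X_n),\,c_j\}.
\]
Let $\ell=\lceil(1+1/k)L/c_j\rceil$. For the lag to exceed $\omega$ within $\ell$ steps, the sum of $c_j-\psi_j(X_n)$ over the uncrowded times of some subinterval must exceed $\omega-M$. These terms are independent and bounded, with mean at most $-1/k$. By Hoeffding's inequality the probability is at most $\ell^2e^{-\eta(\omega-M)}\to0$, where $\eta>0$ depends only on $k$ and $M$. Outside this event,
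\[
W_{\tau+\ell-1}\geq b(\tau+\ell)-\omega\geq c_j\ell-o(L)\geq\log(\gamma+1).
\]

These bounds are uniform in $\tau$, in the past, and in all pairs $(j,v)$ considered. Repeating over successive blocks of length $\ell$, we find $\gamma_k$ such that
\[
\oD_v(T_\gamma)\leq(1+2/k)L/c_j
\]
for all these pairs and all $\gamma\geq\gamma_k$. Now let $k=k(\gamma)\to\infty$ so slowly that $\gamma\geq\gamma_{k(\gamma)}$. By (\ref{dense}), $\limsup\oD_v/L\leq1/I_v$ for every $v$. The matching lower bound is Lemma 1(b), which holds for arbitrary tests. \hfill$\Box$

\end{document}
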